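# A short proof of a corrected equivalence theorem for FGCRO-DR and FGMRES-DR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carvalho, Gratton, Lago, and Vasseur stated that the flexible Krylov methods FGCRO-DR and FGMRES-DR produce the same iterates, in exact arithmetic and without breakdown, if they share an equivalent preconditioning matrix and satisfy a collinearity condition. We give a short, self-contained analysis in the same setting, with the same preconditioners and the same selection of harmonic Ritz vectors in both methods. If the shared matrix is assumed at every cycle, we obtain all the conclusions of their theorem, and the collinearity hypothesis can be dropped. If it is assumed only at the preceding cycle, the theorem is false, as a symmetric positive definite system of order three shows. For a cycle that starts with the methods in agreement and satisfies the collinearity condition, we prove that the iterates coincide if and only if one further scalar equation holds.

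**Key words.** flexible Krylov subspace methods, variable preconditioning, deflated restarting, harmonic Ritz vectors

**AMS subject classifications.** 65F10, 15A06

## 1. Introduction

Flexible Krylov subspace methods, such as Saad's FGMRES [10], accept a different and possibly nonlinear preconditioner at each step. Deflated restarting carries approximate eigenvectors from one cycle to the next. Morgan's GMRES-DR [8] does this within GMRES, and GCRO-DR of Parks et al. [9] does it within de Sturler's GCRO method [4]. Their flexible versions are FGMRES-DR, due to Giraud et al. [6], and FGCRO-DR, due to Carvalho, Gratton, Lago, and Vasseur [3].

For a fixed preconditioner, the equivalence of GMRES-DR and GCRO-DR was stated in [9] and treated in [3, Corollary 3.8]. A brief argument without variable preconditioning also appears in [2, section 2.3]. The flexible case is the subject of the main result of [3], Theorem 3.6, which is quoted in later work such as [1]. It asserts that the two methods generate the same subspaces and iterates if they have a common equivalent preconditioning matrix and two particular vectors are positively collinear. The argument in [3], the only one we know for the flexible case, draws on eight preliminary statements and runs through twenty-nine numbered relations.

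We replace it with one lemma and a short direct argument. The outcome depends on how the hypothesis on the common matrix is read.

- If the hypothesis is made **at every cycle**, we prove all the conclusions of [3, Theorem 3.6]. Collinearity then follows and need not be assumed (Corollary 3.3).
- If it is made **only at the preceding cycle**, which is how [3] uses it, the statement is false and so cannot be proved (Proposition 3.5). The same example refutes [3, Corollary 3.7]. Starting, as in [3], from a cycle at which the methods agree, we prove the assertions about harmonic Ritz vectors and Arnoldi bases. The remaining assertions hold exactly when one more scalar equation does (Theorem 3.2).

Our lemma rests on the known fact that harmonic Ritz residuals are multiples of the minimal residual; see Morgan [7, 8] and, for flexible methods, [6, Lemma 3.1]. We reprove it by the dimension count of [3, Lemma 2.3]. Equivalent preconditioning matrices are taken from [3], and our lemma and Parts I and II of our proof condense arguments given there. The emphasis on subspaces is in the spirit of Eiermann, Ernst, and Schneider [5]. To our knowledge, parts (b) and (c) of Theorem 3.2 and the counterexample are new.

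Section 2 describes the two methods in a common form and proves the lemma. Section 3 contains the theorem, its consequences, and the counterexample. Section 4 concludes.

## 2. Flexible Krylov methods with deflated restarting

### 2.1. General setting

**Notation.** The norm is Euclidean, $N^\dagger$ is the Moore–Penrose inverse of $N$, and $\Pi_{N^\perp}=I-NN^\dagger$. We write $V_j=[v_1,\dots,v_j]$, and similarly for $W_j$ and $Z_j$.

**Setting.** We solve $Ax=b$ in exact arithmetic, where $A\in\mathbb C^{n\times n}$ is nonsingular and $r_0=b-Ax_0\ne0$. Fix $1\le k<m<n$. The preconditioner at step $j$ of cycle $i$ is an arbitrary map $\mathcal M_j^{(i)}:\mathbb C^n\to\mathbb C^n$, the same for both methods. With the cycle index omitted, a flexible Arnoldi step is

$$
z_j=\mathcal M_j(v_j),\qquad v_{j+1}=\frac{\Pi_{V_j^\perp}Az_j}{\|\Pi_{V_j^\perp}Az_j\|}. \tag{2.1}
$$

**Definition 2.1** (harmonic Ritz pair). Let $W_m$ have rank $m$ and let $y=W_mp\ne0$. Then $(\theta,y)$ is a harmonic Ritz pair of $AZ_mW_m^\dagger$ with respect to $\operatorname{range}(W_m)$ if

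$$
AZ_mp-\theta y\perp\operatorname{range}(AZ_m). \tag{2.2}
$$

**Breakdown.** As in [3], we assume throughout that there is no breakdown: the denominators in (2.1) are nonzero, and $k$ linearly independent harmonic Ritz vectors are available at each restart.

### 2.2. Algorithms

The two methods differ only in step 2 below.

**Algorithm 1.** FGCRO-DR$(m,k)$ and FGMRES-DR$(m,k)$.

*Cycle $0$.* Set $v_1=r_0/\|r_0\|$, apply (2.1) for $j=1,\dots,m$, and set $W_m=V_m$. Let $x^{(0)}$ minimize $\|b-Ax\|$ over $x_0+\operatorname{range}(Z_m)$.

*Cycle $i+1$, for $i\ge0$.* Write $r=r^{(i)}=b-Ax^{(i)}$.

1. Using $W_m$ and $Z_m$ from cycle $i$, select $k$ independent harmonic Ritz vectors $Y=W_mP$, and set $U=Z_mP$.
2. Compute a reduced QR factorization and a starting vector:
$$
\begin{array}{lll}
\text{FGCRO-DR:} & AU=V_kR, & v_{k+1}=r/\|r\|;\\[2pt]
\text{FGMRES-DR:} & Y=V_kR, & v_{k+1}=\Pi_{Y^\perp}r/\|\Pi_{Y^\perp}r\|.
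\end{array}
$$
3. Set $W_k=YR^{-1}$ and $Z_k=UR^{-1}$.
4. Apply (2.1) for $j=k+1,\dots,m$, and set $W_m=[W_k,v_{k+1},\dots,v_m]$.
5. Let $x^{(i+1)}$ minimize $\|b-Ax\|$ over $x^{(i)}+\operatorname{range}(Z_m)$.

This is [3, Algorithm 1] written in $\mathbb C^n$. There, the factorizations are performed on the coordinates of $AU$ and of $[Y,r]$ in the previous orthonormal basis $V_{m+1}$, which gives the same vectors by the lemma below. In FGMRES-DR one always has $W_m=V_m$.

### 2.3. The subspace retained at a restart

**Lemma 2.2.** *In either method, at the end of cycle $i$ the matrix $V_{m+1}$ has orthonormal columns, and*

$$
\operatorname{range}(W_m)=\operatorname{range}(V_m),\qquad \operatorname{range}([AZ_m,r^{(i)}])=\operatorname{range}(V_{m+1}). \tag{2.3}
$$

*In particular, $W_m$ and $Z_m$ have rank $m$, and $r^{(i)}\ne0$. In cycle $i+1$,*

$$
\operatorname{range}(V_{k+1})=\operatorname{range}([Y,r])=\operatorname{range}([AU,r]),\qquad r\perp\operatorname{range}(AU). \tag{2.4}
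$$

*Proof.* Step (2.1) adjoins $Az_j$ to the span of the orthonormal basis, and the minimization changes the residual by an element of $\operatorname{range}(AZ_m)$. This gives (2.3) for cycle $0$.

Assume (2.3) for cycle $i$. By minimality, $r$ is orthogonal to $\operatorname{range}(AZ_m)$, so it spans the orthogonal complement of that space in $\operatorname{range}(V_{m+1})$. Each vector $AZ_mp-\theta y$ in (2.2) lies in this complement. Hence

$$
\operatorname{range}([AU,r])\subseteq\operatorname{range}([Y,r]).
$$

The left side has dimension $k+1$, so equality holds. Step 2 is therefore well defined and yields an orthonormal basis of this space, which proves (2.4).

The same space is spanned by $[W_k,v_{k+1}]$ and by $[AZ_k,r]$. Thus (2.3) follows for cycle $i+1$ as it did for cycle $0$. ∎

## 3. Analysis of the two methods

From now on a tilde marks the quantities of FGMRES-DR, and unmarked quantities belong to FGCRO-DR.

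### 3.1. Equivalent preconditioning matrices

**Definition 3.1.** An *equivalent preconditioning matrix* of a method at cycle $i$ is a nonsingular $M\in\mathbb C^{n\times n}$ such that $Z_m=MW_m$ at the end of that cycle. The two methods *agree at cycle $i$* if they have a common such matrix, $\operatorname{range}(Z_m)=\operatorname{range}(\widetilde Z_m)$, and $x^{(i)}=\widetilde x^{(i)}$.

By Lemma 2.2, each method has an equivalent preconditioning matrix at every cycle. The methods agree at cycle $0$, where they perform the same operations.

Consider a cycle $i+1$ in which both methods use the same $r$ and $Y$. Write $v,\widetilde v,z,\widetilde z$ for $v_{k+1},\widetilde v_{k+1},z_{k+1},\widetilde z_{k+1}$. Step 2 gives

$$
v=Yg+\sigma\widetilde v,\qquad\text{where } g=Y^\dagger v,\quad \sigma=\|\Pi_{Y^\perp}v\|>0. \tag{3.1}
$$

The collinearity condition [3, (3.8)] reads

$$
\Pi_{[Y,r]^\perp}A\widetilde z=\eta\,\Pi_{[Y,r]^\perp}Az\qquad\text{for some real }\eta>0. \tag{3.2}
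$$

Theorem 3.6 of [3] assumes a common equivalent preconditioning matrix at cycle $i$. The other two requirements of agreement belong to the induction hypothesis with which its proof begins. It asserts that one can choose $Y=\widetilde Y$, and that (3.2) then implies the following at the end of cycle $i+1$:

$$
V_{m+1}=[\widetilde V_{k+1}\widehat Q,\widetilde v_{k+2},\dots,\widetilde v_{m+1}],\qquad \operatorname{range}(V_{m+1})=\operatorname{range}(\widetilde V_{m+1}), \tag{3.3}
$$

$$
Z_m=[\widetilde Z_{k+1}\widehat X,\widetilde z_{k+2},\dots,\widetilde z_m],\qquad \operatorname{range}(Z_m)=\operatorname{range}(\widetilde Z_m), \tag{3.4}
$$

$$
x^{(i+1)}=\widetilde x^{(i+1)}. \tag{3.5}
$$

Here $\widehat Q$ is some unitary matrix and $\widehat X$ is some nonsingular triangular matrix.

### 3.2. The equivalence theorem

**Theorem 3.2.** *In the setting of section 2, suppose that the methods agree at cycle $i$. Then they have the same harmonic Ritz pairs in cycle $i+1$. If they select $Y=\widetilde Y$, then $U=\widetilde U$ and the following statements hold in that cycle.*

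(a) *Condition (3.2) implies (3.3), and also $z_j=\widetilde z_j$ for $k+2\le j\le m$.*

(b) *Under (3.2), each of (3.4) and (3.5) is equivalent to*

$$
r^HA\widetilde z=\eta\,r^HAz. \tag{3.6}
$$

(c) *The methods have a common equivalent preconditioning matrix at cycle $i+1$ if and only if*

$$
z=Ug+\sigma\widetilde z. \tag{3.7}
$$

*In that case (3.2)–(3.5) all hold, with $\eta=1/\sigma$, and the methods agree at cycle $i+1$.*

*Proof. Part I: Harmonic Ritz pairs.* Let $M$ be the common matrix and $\mathcal Z$ the common range of $Z_m$ and $\widetilde Z_m$ at cycle $i$. For either method, Definition 2.1 says that

$$
0\ne y\in M^{-1}\mathcal Z,\qquad AMy-\theta y\perp A\mathcal Z.
$$

The pairs are therefore the same, and $Y=\widetilde Y$ gives $U=MY=\widetilde U$.

*Part II: Statement* (a). By (2.4), $V_{k+1}$ and $\widetilde V_{k+1}$ are orthonormal bases of $\operatorname{range}([Y,r])$, so they differ by a unitary factor $\widehat Q$. Normalizing both sides of (3.2) gives $v_{k+2}=\widetilde v_{k+2}$. Step (2.1) depends only on $v_j$ and $\operatorname{range}(V_j)$, so the two methods perform identical steps for $j\ge k+2$.

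*Part III: Statement* (b). By (2.4), condition (3.2) means that

$$
A(\widetilde z-\eta z)=AUc+\gamma r \tag{3.8}
$$

for some $c\in\mathbb C^k$ and $\gamma\in\mathbb C$. Since $r\perp\operatorname{range}(AU)$, equation (3.6) says that $\gamma=0$.

If $\gamma=0$, then $z=(\widetilde z-Uc)/\eta$. Together with $U=Z_kR=\widetilde Z_k\widetilde R$ and (a), this gives (3.4) with

$$
\widehat X=\begin{bmatrix}\widetilde RR^{-1}&-\widetilde Rc/\eta\\ 0&1/\eta\end{bmatrix}.
$$

If (3.4) holds, both methods minimize over the same affine space. The minimizer is unique, so (3.5) holds.

If (3.5) holds, the common new residual $r'$ is orthogonal to the ranges of both $AZ_m$ and $A\widetilde Z_m$. It is thus orthogonal to $Az$, $A\widetilde z$, $AUc$, and $r-r'$. Taking the inner product of (3.8) with $r'$ gives $0=\gamma\|r'\|^2$. Since $r'\neq0$ by Lemma 2.2, we get $\gamma=0$.

*Part IV: Statement* (c). Let $N$ be any equivalent preconditioning matrix of FGMRES-DR at cycle $i+1$. Then $NY=U$ by step 3, and $N\widetilde v=\widetilde z$. Hence (3.1) gives

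$$
Nv=Ug+\sigma\widetilde z. \tag{3.9}
$$

If $N$ also serves FGCRO-DR, then $Nv=z$, which is (3.7).

Conversely, (3.7) gives (3.8) with $\eta=1/\sigma$, $c=-g/\sigma$, and $\gamma=0$. So (3.2) and (3.6) hold, and (a) and (b) yield (3.3)–(3.5). Moreover,

$$
NW_k=UR^{-1}=Z_k,\qquad Nv=z,\qquad Nv_j=N\widetilde v_j=\widetilde z_j=z_j\quad(k+2\le j\le m).
$$

Thus $NW_m=Z_m$, and the methods agree at cycle $i+1$. ∎

#### 3.2.1. Equivalence over several cycles

We say that the methods *use the same selection rule* if they choose $Y=\widetilde Y$ whenever they have the same harmonic Ritz pairs. The next statement is [3, Theorem 3.6] with the common matrix assumed at every cycle and the collinearity hypothesis removed.

**Corollary 3.3.** *In the setting of section 2, suppose that the methods use the same selection rule and have a common equivalent preconditioning matrix at each of the cycles $1,\dots,\ell$. This matrix may depend on the cycle. Then $Y=\widetilde Y$ and (3.2)–(3.5) hold in each of these cycles.*

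*Proof.* The methods agree at cycle $0$. Apply Theorem 3.2(c) inductively. ∎

#### 3.2.2. The case of a fixed preconditioner

We also recover [3, Corollary 3.8].

**Corollary 3.4.** *In the setting of section 2, suppose that every $\mathcal M_j^{(i)}$ is the same nonsingular matrix $M$ and that the methods use the same selection rule. Then GCRO-DR and GMRES-DR satisfy (3.3)–(3.5) in every cycle.*

*Proof.* In either method, $Z_m=MW_m$ at cycle $0$. If this holds at one cycle, then in the next we have $U=MY$, hence $Z_k=MW_k$, and hence $Z_m=MW_m$. Corollary 3.3 applies. ∎

#### 3.2.3. A counterexample

It remains to show that (3.6) does not follow from the other hypotheses. In this subsection, triples denote column vectors.

**Proposition 3.5.** *Let $m=2$, $k=1$, $x_0=0$, and*

$$
A=\begin{bmatrix}1&1&0\\1&2&1\\0&1&2\end{bmatrix},\qquad b=(3,0,0),\qquad \mathcal M_1=I,\qquad \mathcal M_2=\operatorname{diag}(2,1,1),
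$$

*with these preconditioners in every cycle. Let both methods retain the harmonic Ritz value of smallest modulus. Then they agree at cycle $0$, no breakdown occurs in cycles $0$ and $1$, and (3.2) holds in cycle $1$. Nevertheless $x^{(1)}\ne\widetilde x^{(1)}$.*

*Proof.* Cycle $0$ gives $V_3=I$ and $Z_2=W_2=[e_1,e_2]$, so $I$ is a common equivalent preconditioning matrix. It ends with $x^{(0)}=(3,-1,0)$ and $r=(1,-1,1)$.

For $y=(2,-1,0)$ we have $Ay-y=-r$, and also $Ae_2-3e_2=r$. The two harmonic Ritz values are therefore $1$ and $3$, and we take $Y=U=y$. Then $AU=(1,0,-1)$, and $q=(1,2,1)$ spans $\operatorname{range}([Y,r])^\perp$. Cycle $1$ produces the following values.

| | FGCRO-DR | FGMRES-DR |
|---|---|---|
| $v_2$ | $(1,-1,1)/\sqrt3$ | $(-1,-2,5)/\sqrt{30}$ |
| $z_2$ | $(2,-1,1)/\sqrt3$ | $(-2,-2,5)/\sqrt{30}$ |
| $Az_2$ | $(1,1,1)/\sqrt3$ | $(-4,-1,8)/\sqrt{30}$ |
| $q^HAz_2$ | $4/\sqrt3$ | $2/\sqrt{30}$ |
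| $x^{(1)}-x^{(0)}$ | $\frac13(2,-1,1)$ | $\frac{10}3y+\frac59(-2,-2,5)$ |
| $r^{(1)}$ | $\frac23(1,-2,1)$ | $-\frac19(1,4,1)$ |

In each column the correction lies in the span of $U$ and $z_2$, and the residual is orthogonal to $AU$ and $Az_2$. These are therefore the minimizers of step 5.

Both values of $q^HAz_2$ are positive. Hence there is no breakdown, and (3.2) holds with $\eta=1/(2\sqrt{10})$. The squared residual norms are $8/3$ and $2/9$, so the iterates differ. ∎

With relative residual tolerance $0.55$, both methods stop after cycle $1$. Collinearity then holds at every restart performed, so the example also contradicts [3, Corollary 3.7], which asserts that collinearity at each cycle suffices for equivalence.

The gap in [3] is the last column of its relation (3.36). That relation states that the equivalent preconditioning matrix of FGMRES-DR maps $v$ to $\mathcal M_{k+1}(v)$. However, FGMRES-DR evaluates $\mathcal M_{k+1}$ only at $\widetilde v$. By (3.9), the statement is exactly (3.7), and so amounts to assuming a common matrix at cycle $i+1$.

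## 4. Conclusion and perspectives

When FGCRO-DR and FGMRES-DR agree at one cycle and select the same harmonic Ritz vectors, they restart from the same subspace, $\operatorname{range}([AU,r])$. In exact arithmetic and without breakdown, their comparison then reduces to (3.8). Collinearity places $A(\widetilde z-\eta z)$ in that subspace, and the iterates coincide exactly when its component along $r$ also vanishes. A common equivalent preconditioning matrix at the new cycle forces both properties and allows the argument to be repeated.

If (3.2) and (3.6) hold but (3.7) fails, the iterates coincide in that cycle although no common matrix exists. Our results make no claim about later cycles in that case.
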